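\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[Th]{Remark}
\numberwithin{equation}{section}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{\textsc{The Sharp Price of Constant and Open-Loop\\ Drift Control with Discretionary Stopping}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion $dX=u\,\mu(X)\,dt+\sigma(X)\,dW$ with even coefficients is steered and stopped so as to minimize the sum of a terminal cost, a cost of control and a positive cost per unit of time; the first two are even, smooth, strictly convex and zero at the origin, and the cost of control is superlinear. Bene\v{s}, Gaitsgori and Karatzas showed that a constant control is optimal if $\mu'\sigma^2/\mu^2$ is a non-negative constant and a growth condition holds. We determine how much of this conclusion survives without that identity. Suppose only that, on the positive half-line, $\sigma$ is positive and continuous, and $\mu$ is positive, $C^1$ and non-decreasing. Then one explicit constant control, independent of $\mu$ and $\sigma$, is optimal up to an explicit factor smaller than $2$. For a quadratic cost of control the factor is $5/4$. We construct examples showing that the factor is the best possible, even when constants are replaced by arbitrary time-dependent plans which may be revised any fixed number of times. We also find the sharp factor when $\mu'\sigma^2/\mu^2$ has an arbitrary lower bound and, under a growth condition, when it is confined to a compact subinterval of $[0,\infty)$. If the expected duration is constrained, there is no finite factor for the class of non-decreasing $\mu$.
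\end{abstract}

\section{Introduction}

This paper computes the largest possible advantage of feedback in a problem of drift control with discretionary stopping. Problems in which the controller also decides when to quit go back to Dubins \& Savage \cite{DS}. Explicit solutions for one-dimensional diffusions were found, among others, by Davis \& Zervos \cite{DZ}, Karatzas \& Sudderth \cite{KSu} and Karatzas \& Ocone \cite{KO}.

Our starting point, and the closest earlier work, is the paper of Bene\v{s}, Gaitsgori \& Karatzas \cite{BGK}. Its authors minimize
\[
\ex\Big[k(X(\tau))+\int_0^\tau\psi(u(t))\,dt+c\tau\Big]
\quad\text{subject to}\quad
dX=u\,\mu(X)\,dt+\sigma(X)\,dW .
\]
They assume a growth condition and the identity $\mu'\sigma^2=A\mu^2$ for a constant $A\ge0$, which they acknowledge to be restrictive. They find that the optimal control is constant, and that it remains so under a constraint on $\ex[\tau]$. Thus the state has to be watched only in order to stop. The sequel \cite{GK} treats a stopping problem with unobserved drift. We know of no estimate of what a constant control loses when the identity fails.

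Comparisons of this type are familiar in other models. Witsenhausen \cite{Wit} studied worst-case bounds for simplified control designs, Dean, Goemans \& Vondr\'ak \cite{DGV} the ``adaptivity gap'' in stochastic packing, and Bergquist \& Elmachtoub \cite{BE} the performance of static prices in queues. More recently, Maynard-Zhang et al.\ \cite{MZ} compared open-loop and optimal control under action-dependent observations, and Miao \cite{Miao} bounded the loss from discretizing the actions of a scalar diffusion on a finite horizon.

In a different direction, periodic inputs are known not to improve on constant ones in certain flow models; see Sadeghi et al.\ \cite{Sad}, Katriel \cite{Kat} and Massas \& Margaliot \cite{MM}. Our examples share this feature for a different reason. They rest on quantitative differentiation, the principle that a Lipschitz function is nearly affine at most locations and scales (Dorronsoro \cite{Dor}, Cheeger \cite{Che}).

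\underline{\textbf{Preview:}}
We allow the function $a=\mu'\sigma^2/(2\mu^2)$ to vary between two bounds $a_0$ and $a_1$. Either $a_0\in\mathbb R$ and $a_1=\infty$, or $0\le a_0\le a_1<\infty$ and a growth condition is imposed. With the normalization $k(0)=0$, Theorem \ref{main} gives an explicit constant control whose cost, with suitable stopping, is within an explicit factor $R(a_0,a_1)$ of the optimum. The factor is $1$ when $a_0=a_1$, which covers the setting of \cite{BGK}. For $\psi(u)=u^2/2$ it is
\begin{equation}\label{quad}
R(a_0,a_1)=1+\frac{(\gamma_0-\gamma_1)^2}{8c+4\gamma_0\gamma_1},
\qquad \gamma_i=\sqrt{a_i^2+2c}-a_i ,
\end{equation}
with $\gamma_1=0$ if $a_1=\infty$. In particular, $R(0,\infty)=5/4$.

The main work is the matching lower bound. The factor cannot be lowered by adapting the constant to the coefficients, by letting the control depend on time, or by letting the controller redraw the whole plan at $n$ stopping times, for any fixed $n$. The example, which depends on $n$, is a long row of cells in which $a(\cdot)$ oscillates at a frequency that doubles from each cell to the next. A plan can profit from only boundedly many of these frequencies at once, and a little noise between the cells prevents it from predicting which one it will meet. The same example shows that the constrained problem of \cite{BGK} admits no finite factor for non-decreasing $\mu$ (Theorem \ref{constr}).

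Section \ref{sec:model} sets up the model and Section \ref{sec:main} contains the main theorem. The constrained problem is treated in Section \ref{sec:constr}, and some questions are listed in Section \ref{sec:open}. The example is constructed in the Appendix.

\section{Model}\label{sec:model}

We work under the following hypotheses.
\begin{enumerate}[label=\textbf{(H\arabic*)}]
\item\label{H1} The functions $\mu,\sigma:\mathbb R\to\mathbb R$ are even. On $(0,\infty)$ both are positive, $\mu$ is of class $C^1$, and $\sigma$ is continuous.
\item\label{H2} The functions $k\in C^2(\mathbb R)$ and $\psi\in C^1(\mathbb R)$ are even and strictly convex, with $k(0)=\psi(0)=0$ and $\psi'(\infty)=\infty$.
\end{enumerate}
We fix $c>0$ and write $f=c+\psi$ for the total running cost.

A \emph{strategy} at $x>0$ consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$ of its filtration $\{\cF(t)\}$, a progressively measurable process $u$, an almost surely finite stopping time $\tau$, and a continuous adapted process $X$, such that
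\begin{equation}\label{sde}
X(t)=x+\int_0^t u(r)\mu(X(r))\,dr+\int_0^t\sigma(X(r))\,dW(r),\qquad 0\le t\le\tau,
\end{equation}
with both integrals well defined. The value $V(x)$ is the infimum over all strategies of the cost
\begin{equation}\label{cost}
\ex\Big[k(X(\tau))+\int_0^\tau f(u(t))\,dt\Big].
\end{equation}

A strategy has \emph{at most $n$ revisions} if there are stopping times $0=T_0\le T_1\le\dots\le T_n\le T_{n+1}=\infty$ and \emph{plans} $u_0,\dots,u_n$ with
\[
u(t)=u_i(t)\quad\text{for}\quad T_i\le t<T_{i+1}.
\]
Here $u_i$ is an $\cF(T_i)\otimes\mathrm{Borel}$-measurable function of $(\omega,t)$, and $\psi(u_i)$ is locally integrable in $t$. No restriction is placed on $\tau$. We denote by $V_n(x)$ the infimum of \eqref{cost} over such strategies. The case $n=0$ is that of open-loop controls, and includes the constants.

To measure the departure from the setting of \cite{BGK}, we put
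\[
a(x)=\frac{\mu'(x)\sigma^2(x)}{2\mu^2(x)},\qquad
\Theta(x)=\int_1^x\frac{2\mu(y)}{\sigma^2(y)}\,dy,\qquad x>0 .
\]
For $a_0\in\mathbb R$ and $a_0\le a_1\le\infty$, let $\cC(a_0,a_1)$ be the class of pairs $(\mu,\sigma)$ which satisfy \ref{H1} and
\begin{enumerate}[label=\textbf{(H\arabic*)},start=3]
\item\label{H3} $a_0\le a(\cdot)\le a_1$ on $(0,\infty)$; and, if $a_1<\infty$, also $\Theta(\infty)=\infty$.
\end{enumerate}

\begin{remark}
The class $\cC(0,\infty)$ consists of all pairs in \ref{H1} with $\mu$ non-decreasing on $(0,\infty)$. The coefficients of \cite{BGK} belong to $\cC(A/2,A/2)$. Indeed, if $A=0$, their assumptions make $\mu$ constant and $\sigma$ bounded. If $A>0$, they give $\mu(\infty)=\infty$ and $\Theta=(2/A)\log(\mu/\mu(1))$.
\end{remark}

\begin{remark}
The condition $k(0)=0$ is a normalization: we compare costs in excess of the unavoidable amount $k(0)$. Negative starting points are covered by symmetry. Every strategy that we construct stops at a hitting time of $X$. The results are therefore unchanged if $\tau$ must be a stopping time of the filtration of $X$, as in \cite{BGK}.
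\end{remark}

\section{Main results}\label{sec:main}

We first record a way to bound $V$ from below. We then identify the constant control and the factor, and finally prove that the factor is valid and sharp.

\subsection{Variational inequalities}

Let $\psi^*(z)=\sup_u\,(uz-\psi(u))$. This function is even, strictly convex, superlinear and of class $C^1$, with $\psi^*(0)=0$ and $(\psi^*)'=(\psi')^{-1}$. The Bellman operator of the problem is
\[
\cB U=\tfrac12\sigma^2U''-\psi^*(\mu U')+c .
\]
The following verification argument is standard.

\begin{Lem}\label{verif}
Let $\eps>0$, and let $U\in C^1([\eps,\infty))$ be bounded, with locally Lipschitz derivative. If $U\le k$, and $\cB U\ge0$ almost everywhere, then $U(x)\le V(x)+k(\eps)$ for all $x\ge\eps$.
\end{Lem}

\begin{proof}
Take a strategy of finite cost, and let $\tau'$ be the minimum of $\tau$ and the hitting time of $\eps$. For every $u$ we have $\frac12\sigma^2U''+u\mu U'+f(u)\ge\cB U$. By the generalized It\^o rule \cite[Problem 3.7.3]{KS}, the process
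\[
U(X(t\wedge\tau'))+\int_0^{t\wedge\tau'}f(u(r))\,dr
\]
is a local submartingale. Its absolute value is at most $\sup|U|+\int_0^\tau f(u)\,dt$, which is integrable. Hence $U(x)\le\ex[k(X(\tau'))+\int_0^{\tau}f(u)\,dt]$. Finally, $k(X(\tau'))\le k(X(\tau))+k(\eps)$.
\end{proof}

\subsection{Candidate control and factor}

The map $z\mapsto(c-\psi^*(z))/z$ decreases strictly from $\infty$ to $-\infty$ on $(0,\infty)$. For finite $a_i$, there is thus a unique $\gamma_i>0$ with
\begin{equation}\label{gamma}
\psi^*(\gamma_i)+a_i\gamma_i=c .
\end{equation}
We set $\gamma_1=0$ if $a_1=\infty$. Then $0\le\gamma_1\le\gamma_0$, and we define
\begin{equation}\label{defR}
\bar v=\frac{\psi^*(\gamma_0)-\psi^*(\gamma_1)}{\gamma_0-\gamma_1},\qquad
\theta=c+\bar v\gamma_1-\psi^*(\gamma_1),\qquad
R=R(a_0,a_1)=\frac{c+\psi(\bar v)}{\theta},
\end{equation}
with $\bar v=(\psi^*)'(\gamma_0)$ if $a_0=a_1$. Convexity gives $\bar v>0$ and $\theta\ge c$. The definition of $\psi^*$ gives $R\ge1$, with equality only if $a_0=a_1$.

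The line $z\mapsto\bar vz-\theta$ is the chord of $\psi^*-c$ over $[\gamma_1,\gamma_0]$. Therefore
\begin{equation}\label{chord}
\psi^*(z)-c\le\bar vz-\theta\quad\text{for }\gamma_1\le z\le\gamma_0,
\qquad\text{and}\qquad
\theta=\gamma_i(\bar v+a_i)\quad\text{if }a_i<\infty .
\end{equation}
In particular, $\bar v+a_0>0$.

The number $R$ has a simple deterministic meaning. A traveller who exerts speed $v$, with a tail wind $a_i$, pays $f(v)/(v+a_i)$ per unit of distance. By \eqref{gamma}, the least value of this ratio is $\gamma_i$. The next lemma finds a mixture of the two winds in which every single speed loses the factor $R$.

\begin{Lem}\label{weights}
Let $a_0<a_1<\infty$. There are $w_0,w_1>0$ with $w_0+w_1=1$ such that
\[
f(v)\sum_{i=0}^1\frac{w_i}{v+a_i}\ \ge\ R\sum_{i=0}^1w_i\gamma_i\qquad\text{for all }v>-a_0 .
\]
\end{Lem}

\begin{proof}
By the mean value theorem, $\bar z=\psi'(\bar v)$ lies in $(\gamma_1,\gamma_0)$. From $\bar z>\gamma_1$ we get $\psi^*(\bar z)+a_1\bar z>c$, that is, $\bar z(\bar v+a_1)>f(\bar v)=R\gamma_1(\bar v+a_1)$. Thus $\gamma_1<\bar z/R<\gamma_0$, and we can write $\bar z/R=\pi_0\gamma_0+\pi_1\gamma_1$ with positive $\pi_i$ summing to one.

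Put $w_i=\bar\gamma\pi_i/\gamma_i$, with $\bar\gamma$ chosen to make $w_0+w_1=1$. Then $\bar\gamma=\sum w_i\gamma_i$. For $v=\bar v+\theta y>-a_0$ we have $\gamma_i(v+a_i)=\theta(1+\gamma_iy)>0$ and, by convexity, $f(v)\ge\theta R(1+\bar zy/R)$. Jensen's inequality now gives
\[
\sum_i\frac{w_i}{v+a_i}=\frac{\bar\gamma}{\theta}\sum_i\frac{\pi_i}{1+\gamma_iy}
\ge\frac{\bar\gamma}{\theta(1+\bar zy/R)}\ge\frac{R\bar\gamma}{f(v)} .\qedhere
\]
\end{proof}

\subsection{Main Theorem}

Let $\overline V(x)$ be the infimum of \eqref{cost} over the strategies with the constant control $u\equiv-\bar v$. Clearly $V\le V_n\le V_0\le\overline V$ for every $n$.

\begin{Th}\label{main}
Assume \ref{H2} and $c>0$. Suppose that either $0\le a_0\le a_1<\infty$, or $a_0\in\mathbb R$ and $a_1=\infty$. Let $\bar v$ and $R$ be given by \eqref{defR}.
\begin{enumerate}[label=\textbf{\upshape(\roman*)}]
\item For every $(\mu,\sigma)\in\cC(a_0,a_1)$ and every $x>0$, we have $\overline V(x)\le R\,V(x)$.
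\item Let $a_0<a_1$. For every $x>0$, every integer $n\ge0$ and every $C<R$, there is a pair $(\mu,\sigma)\in\cC(a_0,a_1)$, positive and smooth on $[0,\infty)$, for which $V_n(x)>C\,V(x)$.
\end{enumerate}
\end{Th}

Part (ii) rests on the next result, proved in Appendix \ref{app}. It turns the traveller's problem into a diffusion, in which feedback can choose one speed for each wind, while a strategy with $n$ revisions does essentially no better than a single speed.

\begin{Prop}\label{medium}
Assume \ref{H2} and $c>0$. Let $a_0<a_1<\infty$ with $a_1\ge0$, let $w_0,w_1>0$ sum to one, and let $\nu_i>-a_i$ for $i=0,1$. Suppose that $\Pi>0$ satisfies
\begin{equation}\label{Pi}
f(v)\sum_{i=0}^1\frac{w_i}{v+a_i}\ge\Pi\qquad\text{for all }v>-a_0 .
\end{equation}
Given $x>0$, $n\ge0$ and $\eps>0$, there are a number $\Lambda>0$ and a pair $(\mu,\sigma)\in\cC(a_0,a_1)$, positive and smooth on $[0,\infty)$, with the following properties.
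\begin{enumerate}[label=\textbf{\upshape(\alph*)}]
\item Some strategy at $x$ stops at the origin and satisfies
\[
\ex[\tau]\le\Lambda\Big(\sum_i\frac{w_i}{\nu_i+a_i}+\eps\Big),\qquad
\ex\int_0^\tau\psi(u(t))\,dt\le\Lambda\Big(\sum_i\frac{w_i\,\psi(\nu_i)}{\nu_i+a_i}+\eps\Big).
\]
\item $V_n(x)\ge\Lambda(\Pi-\eps)$.
\end{enumerate}
\end{Prop}

\begin{proof}[Proof of Theorem \ref{main}]
We treat the two assertions in turn.

\textbf{I. Verification of the Upper Bound}

The control $u\equiv-\bar v$ produces the diffusion with generator $\cL U=\frac12\sigma^2U''-\bar v\mu U'$. It exists as a weak solution until it leaves $(0,\infty)$, by \cite[Theorem 5.5.15]{KS}. Stopped at a positive level below its starting point, it is a positive local supermartingale, so it does not explode. For this diffusion, consider the stopping problem
\[
\widehat V(x)=\inf_\tau\,\ex\big[k(X(\tau))+\theta\tau\big].
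\]
Since $f(\bar v)=R\theta$, $R\ge1$ and $k\ge0$, we have $\overline V\le R\widehat V$. It suffices, therefore, to prove that $\widehat V\le V$.

If $z=\mu U'$, direct differentiation gives
\begin{equation}\label{Lz}
\cL U=\frac{dz}{d\Theta}-(\bar v+a)z .
\end{equation}
Fix $0<\eps<x$. For $\eps<N\le\infty$, define on $[\eps,N]\cap\mathbb R$ the functions
\[
z_N(y)=\theta\int_y^N\exp\Big(-\int_y^r(\bar v+a)\,d\Theta\Big)\,d\Theta(r),\qquad
G_N(y)=\int_\eps^y\frac{z_N(r)}{\mu(r)}\,dr .
\]
By \eqref{Lz}, $\cL G_N=-\theta$. The number $z_N(y)$ is the integral of $\theta/(\bar v+a)$ against a measure of mass at most one, and the mass equals one if $N=\Theta(\infty)=\infty$. By \eqref{chord}, the integrand lies in $[\gamma_1,\gamma_0]$. In view of \ref{H3}, we obtain
\begin{equation}\label{zb}
0\le z_N\le\gamma_0,\qquad z_N\uparrow z_\infty\ \text{ as }N\uparrow\infty,\qquad z_\infty\ge\gamma_1 .
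\end{equation}
Let $\tau_l$ be the hitting time of a level $l\in[\eps,x]$. It\^o's rule and localization, applied to the function $G_\infty-G_\infty(l)$, which is non-negative on $[l,\infty)$, give
\begin{equation}\label{hit}
\theta\,\ex[\tau_l]\le G_\infty(x)-G_\infty(l).
\end{equation}

\underline{Case 1: $0\le a_0\le a_1<\infty$.}
Here $G_\infty$ is concave, because
$\frac12\sigma^2G_\infty''=\bar vz_\infty-\theta\le\bar v\gamma_0-\theta=-a_0\gamma_0\le0$.
Define $U$ by $U(\eps)=k(\eps)$ and $U'=\min(k',G_\infty')$. Then $U\le k$ and $0\le\mu U'\le\gamma_0$. Moreover, there is $s\in[\eps,\infty]$ such that $U=k$ up to $s$, and $U'=G_\infty'$ beyond $s$. Stopping at once if $x\le s$, and at $\tau_s$ otherwise, we obtain $\widehat V(x)\le U(x)$ from \eqref{hit}.

On $(\eps,s)$, the convexity of $k$ gives $\cB U\ge c-\psi^*(\gamma_0)=a_0\gamma_0\ge0$. On $(s,\infty)$, \eqref{chord} and \eqref{zb} give $\cB U\ge\cL U+\theta=0$. To obtain a bounded function, take $\delta\in(0,1)$ and put
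\[
\lambda=\Big(1-\delta-\frac{\delta c}{\gamma_0}\big(\Theta-\Theta(\eps)\big)\Big)^+,\qquad
U_\delta(y)=k(\eps)+\int_\eps^y\lambda(r)U'(r)\,dr\le k(y).
\]
As $\Theta(\infty)=\infty$, the function $U_\delta$ is eventually constant. Using $\psi^*(\lambda z)\le\lambda\psi^*(z)$, we find
\[
\cB U_\delta\ \ge\ \lambda\,\cB U+(1-\lambda)c+\mu U'\,\frac{d\lambda}{d\Theta}\ \ge\ \delta c-\delta c=0\qquad\text{a.e.}
\]
We apply Lemma \ref{verif} and let $\delta\downarrow0$. This gives $\widehat V(x)\le U(x)\le V(x)+k(\eps)$, and it remains to let $\eps\downarrow0$.

\underline{Case 2: $a_1=\infty$.}
Now $G_\infty$ need not be concave, and we use convex envelopes in natural scale, as in Dayanik \& Karatzas \cite{DK}. Fix a finite $N>x$. Regard $g=k-G_N$ on $[\eps,N]$ as a $C^2$ function of the scale variable of $\cL$, and let $\Phi$ be its greatest convex non-increasing minorant in that variable.

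Since $g'(N)=k'(N)>0$, the largest minimizer $l$ of $g$ is smaller than $N$. The set $\{\Phi<g\}$ consists of $(l,N]$, where $\Phi$ is constant, and of open subintervals of $(\eps,l)$, on which $\Phi$ is affine in the scale variable and at whose endpoints $\Phi=g$. At each contact point in $(\eps,N)$, convexity forces $\Phi$ to be differentiable, with $\Phi'=g'$. It follows that $\Phi'$ is Lipschitz, that $\cL\Phi\ge0$ a.e., and that $\cL\Phi=0$ on $\{\Phi<g\}$.

Put $U=G_N+\Phi$ on $[\eps,N]$. Then $U'(N)=0$, and we extend $U$ by a constant beyond $N$. The extension is bounded and satisfies $U\le k$. We claim that $z=\mu U'$ takes values in $[0,\gamma_0]$. The upper bound follows from $\Phi'\le0$ and \eqref{zb}. At interior contact points, $z=\mu k'>0$. On a component of $\{\Phi<g\}$ with right endpoint $r$, we have $z(r)\ge0$ and $\cL U=-\theta$, so \eqref{Lz} yields
\[
z(y)=z_r(y)+z(r)\exp\Big(-\int_y^r(\bar v+a)\,d\Theta\Big)\ge0 .
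\]
This proves the claim. As $\gamma_1=0$, inequality \eqref{chord} gives $\cB U\ge\cL U+\theta\ge0$ a.e.\ on $(\eps,N)$, while $\cB U=c$ beyond $N$. By Lemma \ref{verif}, $U(x)\le V(x)+k(\eps)$.

Now stop the diffusion on its first visit to $\{\Phi=g\}$. If $x\le l$, this happens at once or on leaving a compact interval where $\cL U=-\theta$, so $\ex[k(X(\tau))+\theta\tau]=U(x)$. If $x>l$, then $\tau=\tau_l$ and $U(x)=k(l)+G_N(x)-G_N(l)$, and we use \eqref{hit}. In both cases,
\[
\widehat V(x)\le V(x)+k(\eps)+\int_\eps^x\frac{z_\infty(y)-z_N(y)}{\mu(y)}\,dy .
\]
Letting $N\uparrow\infty$ and then $\eps\downarrow0$ completes the proof of (i).

\textbf{II. Verification of Sharpness}

We may assume $C>0$. Suppose first that $a_1<\infty$. Take the weights of Lemma \ref{weights}, and put
\[
\bar\gamma=\sum_iw_i\gamma_i,\qquad \Pi=R\bar\gamma,\qquad \nu_i=(\psi^*)'(\gamma_i).
\]
By \eqref{gamma}, $f(\nu_i)=\gamma_i(\nu_i+a_i)$; in particular $\nu_i>-a_i$. Proposition \ref{medium} provides coefficients for which
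\[
V(x)\le\Lambda\big(\bar\gamma+(c+1)\eps\big),\qquad V_n(x)\ge\Lambda(R\bar\gamma-\eps).
\]
For small $\eps$, this gives $V_n(x)>CV(x)$. The case $a_1=\infty$ follows by the same argument with a large finite $a_1'$ in place of $a_1$, because $\cC(a_0,a_1')\subset\cC(a_0,\infty)$ and $R(a_0,a_1')\to R(a_0,\infty)$ as $a_1'\to\infty$.
\end{proof}

\subsection{Values of the factor}

\begin{Cor}\label{cor}
Assume \ref{H2} and $c>0$, and let $\gamma>0$ solve $\psi^*(\gamma)=c$. For every $x>0$ and $n\ge0$, the least constant $C$ such that $V_n(x)\le CV(x)$ for all coefficients in \ref{H1} with $\mu$ non-decreasing on $(0,\infty)$ is
\[
R(0,\infty)=1+\frac{\psi(c/\gamma)}{c}<2 .
\]
The constant control $-c/\gamma$ already guarantees this factor. For $\psi(u)=|u|^p/p$ with $p>1$, the factor is $1+(p-1)^{p-1}/p^p$. It equals $5/4$ for $p=2$, and tends to $2$ as $p\downarrow1$.
\end{Cor}

\begin{proof}
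Apply Theorem \ref{main}, noting that $\gamma_0=\gamma$, $\gamma_1=0$, $\bar v=c/\gamma$ and $\theta=c$. Since $\psi'(\bar v)<\gamma$, we have $\psi(\bar v)<\gamma\bar v=c$. For the power cost, $\psi^*(z)=|z|^q/q$ with $q=p/(p-1)$. Then $c=\gamma^q/q$ and $\bar v=\gamma^{q-1}/q$, so $\psi(\bar v)/c=q^{1-p}/p$.
\end{proof}

\begin{remark}
For $\psi(u)=u^2/2$ we have $\bar v=(\gamma_0+\gamma_1)/2$ and $\theta=c+\gamma_0\gamma_1/2$, which gives \eqref{quad}. If $a_0\ge0$, then $\gamma_0-\gamma_1\le a_1-a_0$, so $R\le1+(a_1-a_0)^2/(8c)$. A small violation of the identity in \cite{BGK} thus causes a relative loss of second order.

On the other hand, for every $\psi$ in \ref{H2}, the factor $R(a_0,\infty)=1+\psi\big(\psi^*(\gamma_0)/\gamma_0\big)/c$ tends to infinity as $a_0\to-\infty$. Without the monotonicity of $\mu$, Corollary \ref{cor} therefore fails for every finite constant.
\end{remark}

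\section{Constrained problem}\label{sec:constr}

Under the assumptions of \cite{BGK}, a bound on the expected duration changes the optimal control only by replacing one constant with another. This is shown there by the Lagrangian method of Kennedy \cite{Ken}. We use the same method to show that Corollary \ref{cor} has no constrained counterpart.

\subsection{Description of the model}

For $\alpha>0$, define $V^\alpha(x)$ and $V_n^\alpha(x)$ like $V(x)$ and $V_n(x)$, but admit only strategies with $\ex[\tau]\le\alpha$. As in \cite{BGK}, the operating cost $c=0$ is now allowed.

\subsection{Absence of a finite factor}

\begin{Th}\label{constr}
Assume \ref{H2}, and suppose that either
\begin{enumerate}[label=\textbf{\upshape(\roman*)}]
\item $c\ge0$ and $a_1=\infty$; or
\item $c=0$, $\psi(u)=u^2/2$ and $0<a_1<\infty$.
\end{enumerate}
Then, for all $x>0$, $n\ge0$ and $C>0$, there are $(\mu,\sigma)\in\cC(0,a_1)$ and $\alpha>0$ with $V_n^\alpha(x)>C\,V^\alpha(x)$.
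\end{Th}

In case (ii), the violation of the identity $\mu'\sigma^2=A\mu^2$, with $A=0$, may be as small as we please.

\begin{proof}
We choose $\nu>0$, $\beta\in(0,1)$ and a finite $b\in(0,a_1]$ such that
\begin{equation}\label{choice}
\nu=2\beta b,\qquad\psi(\nu/2)>C\big(c+\beta\psi(\nu)\big).
\end{equation}
In case (i), take $\nu$ large and then $\beta$ small. In case (ii), take $b=a_1$ and $\beta<1/(4C)$. Put
\[
h_*=\beta\nu+(1-\beta)b,\qquad w_0=\frac{\beta\nu}{h_*},\qquad w_1=\frac{(1-\beta)b}{h_*},
\]
and consider, for $v>0$, the mean speed
\[
h(v)=\Big(\frac{w_0}{v}+\frac{w_1}{v+b}\Big)^{-1}=v+w_1b-\frac{w_0w_1b^2}{v+w_0b}.
\]
It is increasing and concave, with $h(0+)=0$. Also $h_*/h(\nu/2)=2\beta+(1-\beta)/(1+\beta)\ge1$.

Let $\Pi=\psi'(\nu/2)/h'(\nu/2)$. The strictly convex function $\psi-\Pi h$ vanishes at $0$ and is minimal at $\nu/2$. Hence
\[
\lambda=\Pi h(\nu/2)-\psi(\nu/2)>0,\qquad\text{and}\qquad\lambda+\psi(v)\ge\Pi h(v)\quad\text{for all }v>0 .
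\]
We may thus apply Proposition \ref{medium} with operating cost $\lambda$ in place of $c$, with $(0,b)$ in place of $(a_0,a_1)$, and with $(\nu_0,\nu_1)=(\nu,0)$. Set $\alpha=\Lambda(1/h_*+\eps)$. The strategy in (a) meets the constraint, so
\[
V^\alpha(x)\le\Lambda\Big(\frac{c+\beta\psi(\nu)}{h_*}+(c+1)\eps\Big).
\]
By (b), any strategy with at most $n$ revisions and $\ex[\tau]\le\alpha$ satisfies
\[
\ex\Big[k(X(\tau))+\int_0^\tau\psi(u(t))\,dt\Big]\ \ge\ \Lambda(\Pi-\eps)-\lambda\alpha
\ \ge\ \Lambda\Big(\frac{\psi(\nu/2)}{h_*}-(1+\lambda)\eps\Big),
\]
where we used $h_*\ge h(\nu/2)$. The right-hand side is a lower bound for $V_n^\alpha(x)$. For small $\eps$, the claim follows from \eqref{choice}.
\end{proof}

\section{Open Questions}\label{sec:open}

Theorem \ref{main} leaves out bounded ranges with $a_0<0$. If $a_0<0\le a_1<\infty$, its proof places the best factor between $R(a_0,a_1)$ and $R(a_0,\infty)$. We have not determined its value.

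Our example becomes longer as the number of revisions grows. It would be interesting to know how fast $V_n/V$ tends to one, uniformly over coefficients with prescribed bounds on their derivatives.

Finally, one may ask for the sharp factor with discounting or with a fixed deadline, two of the variants proposed in \cite{BGK}.

\appendix
\section{Proof of Proposition \ref{medium}}\label{app}

Fix a small $\eta\in(0,1/6)$ and a large integer $\ell\ge2$; their dependence on $\eps$ is specified at the end. Choose a smooth $1$-periodic function $\varphi$ with values in $[a_0,a_1]$. We require that $\varphi=a_1$ near the integers and that, for $i=0,1$, $\varphi=a_i$ on a subset of $[0,1]$ of measure at least $(1-\eta)w_i$. Put
\[
\kappa=\max|\varphi'|,\quad\bar a=\max|\varphi|,\quad
\Pi_1=(1-\eta)\Pi,\quad\Pi_2=(1-6\eta)\Pi_1,\quad L=(\ell-1)\Pi_2 .
\]
Next, choose positive integers $T$, $d_0$ and a number $H>0$, in this order, so that
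\[
T\ge L/c,\qquad T2^{-d_0}\le\frac\eta4,\qquad
\frac{LH}{\psi(H)}\le\frac{\eta}{12\Gamma},\quad\text{where }\ \Gamma=\exp(\kappa2^{d_0}).
\]
Write $v^H=v\mathbf 1_{\{|v|\le H\}}$. If $\int f(v)\,dt\le L$ over some interval, then that interval has length at most $T$. Since $\psi(v)/|v|$ increases with $|v|$, on this interval we also have
\begin{equation}\label{trunc}
\int|v-v^H|\,dt\le\frac{\eta}{12\Gamma}.
\end{equation}

\subsection{Two lemmas}

The first lemma says that a control of bounded cost can outperform the constants at only boundedly many frequencies. The square-sum estimate in its proof is a dyadic form of quantitative differentiation \cite{Dor,Che}.

\begin{Lem}\label{freq}
There is an integer $K\ge1$ with the following property. To each measurable $v:[0,T']\to\mathbb R$ with $\int_0^{T'}f(v)\,dt\le L$ one can assign, measurably in $v$, a set $F(v)$ of at most $K$ integers such that
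\[
y(t)-y(s)\le\frac1{\Pi_1}\int_s^tf(v(r))\,dr+\eta,\qquad0\le s\le t\le T',
\]
for every integer $j\ge0$ outside $F(v)$ and every solution of $\dot y=v(t)+\varphi(2^jy)$.
\end{Lem}

\begin{proof}
Suppose first that $v$ is constant. If $v\le-a_0$, the vector field is non-positive somewhere in each period, so $y$ cannot advance by more than $2^{-j}$. If $v>-a_0$, then by \eqref{Pi} an advance of one period takes time $2^{-j}\int_0^1(v+\varphi)^{-1}\ge2^{-j}\Pi_1/f(v)$. In both cases,
\begin{equation}\label{const}
y(t)-y(s)\le(t-s)f(v)/\Pi_1+2^{-j}.
\end{equation}

A general $v$ is extended by zero to $[0,T]$. Let $\mathcal D_d$ be the partition of $[0,T]$ into intervals of length $2^{-d}$, let $v_I$ be the mean of $v$ over $I$, and put
\[
\omega_I(v)=\sup_{t\in I}\Big|\int_{\inf I}^t(v-v_I)\,dr\Big|,\qquad
O_d(v)=\sum_{I\in\mathcal D_d}\omega_I(v).
\]
Each $O_d$ is a seminorm, and $O_d(v)\le2\|v\|_1$.

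Let $P_e$ denote averaging over the intervals of $\mathcal D_e$, and set $\Delta_e=(P_{e+1}-P_e)v^H$. The functions $\Delta_e$ are orthogonal, $v^H-P_dv^H=\sum_{e\ge d}\Delta_e$, and $\Delta_e$ integrates to zero over each interval of $\mathcal D_e$. Two applications of the Cauchy--Schwarz inequality give
\[
O_d(v^H)\le\sum_{I\in\mathcal D_d}\sum_{e\ge d}2^{-e/2}\|\Delta_e\|_{L^2(I)}
\le\sqrt T\,\sum_{e\ge d}2^{-(e-d)/2}\|\Delta_e\|_2 .
\]
By Young's convolution inequality, and since $(1-2^{-1/2})^{-2}<12$,
\begin{equation}\label{square}
\sum_{d\ge0}O_d(v^H)^2\le12\,T\,\|v^H\|_2^2\le12\,T^2H^2 .
\end{equation}
Let $F(v)$ consist of the integers $0\le j<d_0$, and of those $j=d+d_0$, $d\ge0$, for which
\[
\Gamma\,O_d(v^H)>\eta/4\qquad\text{or}\qquad2^{1-d}(H+\bar a)>\eta/4 .
\]
By \eqref{square}, its cardinality is bounded by a number $K$ independent of $v$.

Let $j=d+d_0\notin F(v)$, and let $I\in\mathcal D_d$ be contained in $[s,t]$. Compare $y$ on $I$ with the solution that has the same initial value and the constant control $v_I$. By Gronwall's inequality, they differ by at most $\exp(\kappa2^j|I|)\,\omega_I(v)=\Gamma\omega_I(v)$. By \eqref{const} and Jensen's inequality, the advance of $y$ over $I$ is at most
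\[
\frac1{\Pi_1}\int_If(v)\,dr+2^{-j}+\Gamma\omega_I(v).
\]
There are at most $T2^d$ such intervals. The rest of $[s,t]$ has length at most $2^{1-d}$, and there we use $\dot y\le H+\bar a+|v-v^H|$. Altogether, $y(t)-y(s)$ exceeds $\Pi_1^{-1}\int_s^tf(v)\,dr$ by at most
\[
T2^{-d_0}+\Gamma O_d(v^H)+(2\Gamma+1)\|v-v^H\|_1+2^{1-d}(H+\bar a).
\]
Each of these four terms is at most $\eta/4$; for the third, use \eqref{trunc}.
\end{proof}

The second lemma concerns a walk which can move up only from a few sites at each step. If the sites are announced in advance and every attempt may fail, the walk is unlikely to climb at a linear rate.

\begin{Lem}\label{walk}
Let $K,K',q$ be positive integers, $m=2qK$ and $p\in(0,1)$. Let $D_0=0,D_1,\dots,D_m$ be integer-valued and adapted to a filtration $\{\cG_r\}$, with $\pr(D_{r+1}\le D_r\mid\cG_r)\ge p$ for $r<m$. Let $Q_0,\dots,Q_{m-1}$ be $\cG_0$-measurable sets of at most $K'$ integers each. Then the probability that $D_m>m$ and
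\begin{equation}\label{rule}
D_{r+1}\le D_r+K\,\mathbf 1_{\{D_r\in Q_r\}}\qquad\text{for all }r<m
\end{equation}
is at most $(1-p^{2KK'})^q$.
\end{Lem}

\begin{proof}
Suppress the first step that violates \eqref{rule}, and keep the process constant from then on. This preserves the hypotheses and changes nothing on the event \eqref{rule}. We may therefore assume that \eqref{rule} always holds. We argue conditionally on $\cG_0$.

For $1\le h\le2q$, let $I_h=((h-1)K,hK]$ and $\mathcal T_h=\{r<m:Q_r\cap I_h\ne\emptyset\}$. Since $\sum_h|\mathcal T_h|\le K'm=2qKK'$, at least $q$ indices $h$ satisfy $|\mathcal T_h|\le2KK'$.

For $0\le h\le2q$, let $r_h$ be the first time at which $D$ exceeds $hK$, and $r_h=\infty$ if there is none. For $h\ge1$, the step which first carries $D$ above $hK$ starts in $I_h$, by \eqref{rule}. Hence it is taken at a time $r\in\mathcal T_h$ with $r\ge r_{h-1}$. Given $\cG_{r_{h-1}}$, on $\{r_{h-1}\le m\}$, successive conditioning shows that with probability at least $p^{|\mathcal T_h|}$ there is no upward step at any of these times. Thus
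\[
\pr(r_h\le m)\le\big(1-p^{|\mathcal T_h|}\big)\,\pr(r_{h-1}\le m).
\]
We iterate this inequality, and note that $D_m>m$ implies $r_{2q}\le m$.
\end{proof}

\subsection{The coefficients}

Take $K$ from Lemma \ref{freq}. With $B$ a standard Brownian motion, put
\[
p=\pr\Big(\max_{t\le T}|B(t)|<\eta/2\Big)^2e^{-(H+\bar a)^2T},\qquad
K'=K(\ell+K),\qquad S=(n+1)K .
\]
Choose $q$ so large that $S(1-p^{2KK'})^q\le\eta$, and set
\[
m=2qK,\qquad N=Sm(\ell+2)+2 .
\]
For $0\le j<N$, we call $[j,j+1]$ the $j$th \emph{cell}. Define the smooth function
\[
b(z)=\varphi(2^jz)\ \text{ on the $j$th cell},\qquad b(z)=a_1\ \text{ outside }[0,N].
\]
For $\delta\in(0,1)$, let $\rho:\mathbb R\to[\delta,1]$ be smooth and $1$-periodic, equal to $1$ within distance $\eta$ of the integers, and equal to $\delta$ at distance at least $2\eta$ from them. The number $\delta$ will be small in terms of all the preceding constants. We study the equation
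\begin{equation}\label{Z}
dZ(t)=\big(v(t)+b(Z(t))\big)\,dt+\rho(Z(t))\,dB(t),\qquad Z(0)=0 .
\end{equation}
Its coefficients are Lipschitz, so it has a unique solution for every progressively measurable, locally integrable $v$.

To bring \eqref{Z} into the form \eqref{sde}, let
\[
g(z)=\kappa_0\int_z^N\exp\Big(\int_y^N\frac{2b(r)}{\rho^2(r)}\,dr\Big)dy,\qquad z\le N,
\]
with $\kappa_0>0$ chosen so that $g(0)=x$. Since $a_1\ge0$, the function $g$ is a decreasing bijection of $(-\infty,N]$ onto $[0,\infty)$. It satisfies $\frac12\rho^2g''+bg'=0$. Define even functions $\mu,\sigma$ by
\[
\mu(g(z))=-g'(z),\qquad\sigma(g(z))=-g'(z)\rho(z).
\]
Then $\mu'(g)=2b/\rho^2$, so that $a(g)=b$. Also $\frac{d}{dz}\Theta(g(z))=-2/\rho^2(z)\le-2$, so that $\Theta(\infty)=\infty$. Thus $(\mu,\sigma)\in\cC(a_0,a_1)$. By It\^o's rule, the substitution
\[
X=g(Z),\qquad u=-v,\qquad W=-B
\]
makes \eqref{sde} and \eqref{Z} equivalent until $X$ is stopped or reaches $0$.

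\subsection{The feedback strategy}

Let $\nu(\cdot)$ be the affine function with $\nu(a_i)=\nu_i$. Then $\nu(a)+a>0$ for all $a\in[a_0,a_1]$. We use the control $v=\nu(b(Z))$ and stop at the hitting time $\tau$ of $N$ by $Z$, that is, of $0$ by $X$.

For $\chi=1$ or $\chi=\psi\circ\nu$, put
\[
\xi(a)=\frac{\chi(a)}{\nu(a)+a},\qquad
\lambda=\frac{2(\nu(b)+b)}{\rho^2},\qquad
\zeta(z)=\int_{-\infty}^z\xi(b(y))\,\lambda(y)\,e^{-\int_y^z\lambda}\,dy .
\]
Then $\frac12\rho^2\zeta'+(\nu(b)+b)\zeta=\chi(b)$. It\^o's rule and localization, applied to the non-negative function $z\mapsto\int_z^N\zeta$, give $\ex\int_0^\tau\chi(b(Z))\,dt\le\int_0^N\zeta$.

The number $\zeta(z)$ is an average of $\xi\circ b$, so it is at most $\xi_*=\max_{[a_0,a_1]}\xi$. If $z$ is farther than $2\eta$ from the integers, the averaging measure concentrates at $z$ as $\delta\downarrow0$, and $\zeta(z)\to\xi(b(z))$. Moreover, the integral of $\xi\circ b$ over a cell is at most $\sum_iw_i\xi(a_i)+\eta\xi_*$. By bounded convergence, for all small $\delta$ and both choices of $\chi$,
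\begin{equation}\label{fb}
\ex\int_0^\tau\chi(b(Z(t)))\,dt\le N\Big(\sum_i\frac{w_i\,\chi(a_i)}{\nu_i+a_i}+6\eta\xi_*\Big).
\end{equation}

\subsection{Strategies with at most $n$ revisions}

Take such a strategy, and let $Z$ solve \eqref{Z} for all $t\ge0$, with $v=-u$ and $B=-W$. Define stopping times $t_i$ and integers $J_i$ by
\[
\int_0^{t_i}f(v(t))\,dt=iL,\qquad J_i=N\wedge\Big\lfloor\max_{t\le t_i}Z(t)\Big\rfloor .
\]
We call $[t_i,t_{i+1}]$ the $i$th \emph{block}; its length is at most $T$. Let $F_i$ be the set which Lemma \ref{freq} assigns to $v(t_i+\cdot)$ on $[0,t_{i+1}-t_i]$. We fix $\delta$ so small that \eqref{fb} holds and that the event
\[
\Omega_0=\Big\{2\delta\,\exp(\kappa2^NT)\max_{t\le SmT}|B(t)|\le\eta\Big\}
\]
has probability at least $1-\eta$. This choice does not depend on the strategy.

\emph{Step 1: progress within a block.} We claim that almost surely on $\Omega_0$, for all $i<Sm$,
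\begin{equation}\label{progress}
J_{i+1}-J_i\ \le\ \ell+\big|F_i\cap(J_i,J_{i+1})\big|\ \le\ \ell+K .
\end{equation}
Let $J_i<j<J_{i+1}$ with $j\notin F_i$. Let $s''$ be the first time $Z$ reaches $j+1-2\eta$, and let $s'$ be its last visit to $j+2\eta$ before $s''$. The interval $[s',s'']$ lies between the hitting times of $j$ and $j+1$, hence in the $i$th block. Different $j$ give disjoint intervals.

On $[s',s'']$ we have $\rho(Z)=\delta$. Almost surely, a continuous local martingale is constant on every interval on which its quadratic variation is constant \cite[Proposition IV.1.13]{RY}. Applying this to $\int(\rho(Z)-\delta)\,dB$, we get
\[
Z(t)=Z(s')+\int_{s'}^t\big(v+\varphi(2^jZ)\big)\,dr+\delta\big(B(t)-B(s')\big),\qquad s'\le t\le s''.
\]
On $\Omega_0$, Gronwall's inequality keeps $Z$ within $\eta$ of the solution of the noiseless equation started at $Z(s')$. Lemma \ref{freq} then gives $1-4\eta\le\Pi_1^{-1}\int_{s'}^{s''}f(v)\,dt+2\eta$, that is, $\int_{s'}^{s''}f(v)\,dt\ge\Pi_2$. There are thus at most $L/\Pi_2=\ell-1$ such indices $j$, and \eqref{progress} follows.

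\emph{Step 2: every block may be wasted.} We claim that
\begin{equation}\label{trap}
\pr\big(J_{i+1}\le J_i+1\,\big|\,\cF(t_i)\big)\ge p .
\end{equation}
This is trivial if $J_i=N$. Otherwise, let $s\ge t_i$ be the minimum of $t_{i+1}$ and the hitting time of $J_i+1$. Put $\beta=v^H+b(Z)$, so that $|\beta|\le H+\bar a$, and consider the event
\[
E=\Big\{\max_{t\le T}\Big|\int_s^{s+t}\beta(r)\,dr+B(s+t)-B(s)\Big|<\eta/2\Big\}.
\]
Given $\cF(s)$, the Girsanov density which removes the drift $\beta$ on $[s,s+T]$ has second moment at most $e^{(H+\bar a)^2T}$. The Cauchy--Schwarz inequality therefore gives $\pr(E\mid\cF(s))\ge p$.

If $s=t_{i+1}$, then $J_{i+1}\le J_i+1$. If $s<t_{i+1}$ and $E$ occurs, then $Z$ stays within distance $\eta$ of $J_i+1$ on $[s,t_{i+1}]$, by \eqref{trunc} and because $\rho=1$ there. This proves \eqref{trap}.

\emph{Step 3: progress within a stage.} Group the first $Sm$ blocks into $S$ \emph{stages} of $m$ consecutive blocks. Call a stage \emph{regular} if none of the times $T_1,\dots,T_n$ falls in its interior. Consider the stage that begins at $t_i$, and put
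\[
\cG_r=\cF(t_{i+r}),\qquad D_r=J_{i+r}-J_i-r\ell,\qquad0\le r\le m .
\]
By \eqref{trap}, $\pr(D_{r+1}\le D_r\mid\cG_r)\ge p$.

Let $\widehat F_{i+r}$ be the sets that would arise if the plan in force at time $t_i$ were never revised. They depend only on $t_i$ and on this plan, so they are $\cG_0$-measurable. If the stage is regular, then $\widehat F_{i+r}=F_{i+r}$ for $r<m$. The sets
\[
Q_r=\big\{j-e-J_i-r\ell\ :\ j\in\widehat F_{i+r},\ e=1,\dots,\ell+K\big\}
\]
are also $\cG_0$-measurable, and have at most $K'$ elements each.

Suppose that $\Omega_0$ occurs and that the stage is regular. By \eqref{progress}, $D_{r+1}\le D_r+K$. If $D_{r+1}>D_r$, then \eqref{progress} also shows that $F_{i+r}$ contains $J_{i+r}+e$ for some $1\le e\le\ell+K$, whence $D_r\in Q_r$. So \eqref{rule} holds. By Lemma \ref{walk},
\[
\pr\big(\Omega_0,\ \text{the stage is regular},\ J_{i+m}-J_i>m(\ell+1)\big)\le(1-p^{2KK'})^q\le\eta/S .
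\]

\emph{Step 4: total progress.} At most $n$ stages are irregular, and on $\Omega_0$ each of them advances $J$ by at most $m(\ell+K)$. Hence, with probability at least $1-2\eta$,
\[
J_{Sm}\le Sm(\ell+1)+nmK\le Sm(\ell+2)=N-2 .
\]
On this event $Z<N-1$ throughout $[0,t_{Sm}]$. According as $\tau\le t_{Sm}$ or not, we then have
\begin{equation}\label{alt}
X(\tau)\ge g(N-1)>0\qquad\text{or}\qquad
\int_0^\tau f(u(t))\,dt\ge SmL\ge N\Pi_3,
\end{equation}
where $\Pi_3=\Pi_2(\ell-1)/(\ell+4)$.

\subsection{Change of time scale}

Finally, replace $(\mu,\sigma)$ by $(M\mu,\sqrt M\sigma)$, and put $\Lambda=N/M$. We take $M$ so large that $\Lambda\Pi_3\le k(g(N-1))$. This leaves $a(\cdot)$ and $\Theta(\cdot)$ unchanged, and only speeds up time by the factor $M$. Strategies for the old and the new coefficients correspond to each other. They have the same number of revisions and the same terminal position, while $\tau$ and $\int_0^\tau\psi(u)\,dt$ are divided by $M$.

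For the new coefficients, \eqref{fb} gives (a), provided that $6\eta\xi_*\le\eps$ for both choices of $\chi$. From \eqref{alt} we get
\[
V_n(x)\ \ge\ (1-2\eta)\Lambda\Pi_3\ =\ \Lambda\Pi\,(1-\eta)(1-2\eta)(1-6\eta)\,\frac{\ell-1}{\ell+4},
\]
which gives (b) if $\eta$ is small and $\ell$ is large. Neither $\xi_*$ nor $\Pi$ depends on the construction, so these choices of $\eta$ and $\ell$ can be made at the outset. \qed

\end{document}
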